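\documentclass[11pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linkcolor=black,colorlinks=true,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xor}{\oplus}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\matousek}{Matou\v{s}ek}
\newcommand{\gartner}{G\"artner}
\DeclareMathOperator{\diag}{diag}

\title{A Characterization of the Realizable Two-Piece \matousek{} Unique Sink Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \matousek{}-type Unique Sink Orientations (USOs) are the USOs whose outmap is affine over $GF(2)$. Weber and \gartner{} determined which of them are \emph{realizable} by a P-matrix linear complementarity problem~\cite{wg}. We extend their characterization to all USOs whose outmap is affine on each of two opposite facets. In this larger class, realizability is described neither by the Holt-Klee condition nor by finitely many forbidden faces. We show that it is nevertheless equivalent to a combinatorial condition that can be tested in polynomial time, and that every realizable member comes from a linear program on a combinatorial cube. For the \matousek{}-type USOs themselves, we strengthen both directions of the known characterization. The realizable ones have symmetric positive definite realizations, which answers a question of Weber and Widmer~\cite{ww}. Each of the others differs from every realizable USO in at least one twelfth of the edges of some dimension.
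\end{abstract}

\section{Introduction}

A \emph{Unique Sink Orientation (USO)} directs the edges of a hypercube so that each face has a single sink~\cite{szabo}. Stickney and Watson showed that every non-degenerate instance of the \emph{P-matrix linear complementarity problem (P-LCP)} gives rise to a USO whose sink encodes the solution~\cite{stickney}. These USOs are called \emph{realizable}, or \emph{P-cubes}. Two important subclasses are the \emph{D-cubes}, which come from symmetric positive definite matrices~\cite{gao}, and the \emph{LP-USOs}, which come from linear programs on combinatorial cubes. Only $2^{\Theta(n^3)}$ of the doubly exponentially many $n$-dimensional USOs are realizable~\cite{counting}. All of them satisfy the Holt-Klee condition~\cite{grids}, but in general this condition is far from sufficient~\cite{develin,counting}.

Realizability is fully understood for the \emph{\matousek{}-type USOs}, which originate in lower bounds for the Random Facet algorithm~\cite{gaertner,matousek}. Their outmaps are affine over $GF(2)$, and the linear part is recorded by a \emph{dimension influence graph}. Weber and \gartner{} proved that such a USO is realizable exactly if this graph is the reflexive transitive closure of a branching~\cite{wg}. Equivalently, two $3$-dimensional faces have to be excluded. Weber and Widmer used this result to separate the query complexities of realizable and general \matousek{}-type USOs, and they asked whether the realizable ones are D-cubes~\cite{ww}. The characterization and the separation appear together in~\cite{gww}.

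We extend the characterization to the \emph{two-piece \matousek{} USOs}, whose outmap is given by one affine function on some facet and by another on the opposite facet. The main step is to decide when two \matousek{}-type USOs can be realized with the same P-matrix (Theorem~\ref{thm:common}). This brings up a global obstruction: a certain graph on the dimensions, which we call the \emph{rivalry graph}, must be acyclic. Our main result, Theorem~\ref{thm:main}, characterizes the realizable two-piece \matousek{} USOs and shows that all of them are LP-USOs. In contrast to the affine case, the class contains minimal non-realizable USOs of every odd dimension $n\geq5$, and these satisfy the Holt-Klee condition (Corollary~\ref{cor:minimal}).

We then return to the affine case. We answer the question of Weber and Widmer by realizing every realizable \matousek{}-type USO with a symmetric positive definite matrix whose entries are integers of absolute value less than $4n$ (Theorem~\ref{thm:symmetric}). We also show that the necessity of the branching structure holds dimension by dimension and tolerates errors (Theorem~\ref{thm:robust}).

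\section{Preliminaries}
\subsection{Unique Sink Orientations}

\paragraph{Hypercube orientations.} The vertices of the $n$-cube are the vectors $v\in\{0,1\}^n$. We write $\xor$ for addition modulo $2$ and $v\xor a$ for the neighbour of $v$ in dimension $a$. For $S\subseteq[n]$ we let $v(S):=\bigoplus_{a\in S}v_a$. An \emph{orientation} is given by its \emph{outmap} $o:\{0,1\}^n\to\{0,1\}^n$, where $o_c(v)=1$ means that the $c$-edge at $v$ is outgoing. Thus $o_c(v)\neq o_c(v\xor c)$. We say that $a$ \emph{influences} $c$ at $v$ if $o_c(v)\neq o_c(v\xor a)$.

\paragraph{Unique sink orientations.} An orientation is a USO if every face has exactly one sink. Two distinct dimensions of a USO never influence each other at the same vertex, since the $2$-face they span there would have zero or two sinks. A USO satisfies the \emph{Holt-Klee condition} if every $d$-dimensional face contains $d$ internally disjoint directed paths from its source to its sink. An \emph{LP-USO} is obtained from a polytope that is combinatorially a cube by directing every edge towards the larger value of a linear function.

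\paragraph{\matousek{}-type USOs.} An orientation $m$ is \emph{affine} if there are sets $S_c\ni c$ with
$$m_c(v)=v(S_c)\xor m_c(\zero)\qquad\text{for all }c\text{ and }v.$$
Influence then does not depend on the vertex. The \emph{dimension influence graph} of $m$ has the edges $(a,c)$ with $a\in S_c$. If it has no cycles other than its loops, $m$ is a USO, called a \emph{\matousek{}-type USO}. Every affine USO is of this kind. Indeed, let $C$ be the vertex set of a shortest cycle that is not a loop. Flipping all coordinates in $C$ preserves $m_c$ for every $c\in C$, so the sinks of a face spanned by $C$ come in pairs.

A \emph{branching} is a forest of rooted trees with all edges directed away from the roots. We say that $m$ \emph{has the branching} $F$ if its dimension influence graph is the reflexive transitive closure of $F$.

\begin{theorem}[Weber and \gartner{}~\cite{wg}]\label{thm:wg}
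A \matousek{}-type USO is realizable if and only if it has a branching.
\end{theorem}

\subsection{P-Matrix Linear Complementarity Problem}

A \emph{P-matrix} is a real square matrix all of whose principal minors are positive. Let $M$ be an $n\times n$ P-matrix and $q\in\mathbb{R}^n$. For each vertex $v$, the system
$$w-Mz=q,\qquad w_c=0\text{ if }v_c=1,\qquad z_c=0\text{ if }v_c=0$$
has a unique solution, the \emph{candidate solution} at $v$. The variables that are not forced to be zero are called \emph{basic}, and $y(v):=w+z$ collects their values. The instance $(M,q)$ \emph{realizes} the orientation $o$ if $y_c(v)$ is non-zero and has the sign $(-1)^{o_c(v)}$ for all $c$ and $v$. In this case $o$ is a USO, its faces are realizable~\cite{stickney}, and it satisfies the Holt-Klee condition~\cite{grids}. Every LP-USO is realizable, see~\cite{counting}.

We will need the usual pivoting formulas on a $2$-face.

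\begin{lemma}\label{lem:pivot}
Fix a P-matrix $M$ and a vertex $v$. There are numbers $\mu_{ca}$ for $c\neq a$, independent of $q$, such that $\mu_{ab}\mu_{ba}<1$ for $a\neq b$, and
\begin{align}
y_c(v\xor a)&=y_c(v)-\mu_{ca}\,y_a(v)&&(c\neq a),\label{eq:one}\\
y_c(v\xor a\xor b)&=y_c(v)-\frac{\mu_{ca}\,y_a(v\xor b)+\mu_{cb}\,y_b(v\xor a)}{1-\mu_{ab}\mu_{ba}}&&(a,b,c\text{ distinct}).\label{eq:two}
\end{align}
\end{lemma}
\begin{proof}
Solving $w-Mz=q$ for the variables that are basic at $v$ expresses them as $y(v)+\tilde Mx$, where $x$ is the vector of non-basic variables. The matrix $\tilde M$ is a principal pivot transform of $M$, and thus a P-matrix~\cite[Section~4.1]{cps}. Let $\mu_{ca}:=\tilde M_{ca}/\tilde M_{aa}$. Positivity of the principal minors of orders $1$ and $2$ gives $\mu_{ab}\mu_{ba}<1$.

Write $\alpha:=\tilde M_{aa}x_a$ and $\beta:=\tilde M_{bb}x_b$, and set all other entries of $x$ to zero. At $v\xor a$ we have $\alpha=-y_a(v)$ and $\beta=0$, which gives~\eqref{eq:one}. At $v\xor a\xor b$ we have $y_a(v)+\alpha+\mu_{ab}\beta=0$ and $y_b(v)+\mu_{ba}\alpha+\beta=0$. By~\eqref{eq:one}, the solution is $(\alpha,\beta)=-(y_a(v\xor b),y_b(v\xor a))/(1-\mu_{ab}\mu_{ba})$, which gives~\eqref{eq:two}.
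\end{proof}

\section{\matousek{} USOs with a Common P-Matrix}

Two orientations $m,m'$ of the $n$-cube have a \emph{common P-matrix} if they are realized by instances $(M,q)$ and $(M,q')$ with the same P-matrix $M$. For affine orientations, we will show that this is captured by the following definition.

\begin{definition}\label{def:compatible}
Two affine orientations $m,m'$ of the $n$-cube are \emph{compatible} if they fulfill the following conditions.
\begin{itemize}
\item[(C1)] They have branchings $F$ and $F'$, respectively. We write $a\preceq c$ if $a$ influences $c$ in $m$, that is, if $a=c$ or $a$ is an ancestor of $c$ in $F$. The order $\preceq'$ is defined in the same way for $m'$.
\item[(C2)] If $a\preceq c$ and $a\preceq' c$, then the functions $m_a\xor m_c$ and $m'_a\xor m'_c$ are equal.
\item[(C3)] The \emph{rivalry graph} is acyclic. This directed graph on $[n]$ has an edge $(a,b)$ whenever $a$ and $b$ are incomparable in both orders and there is a $c$ with $a\preceq c$ and $b\preceq' c$.
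\end{itemize}
\end{definition}

An edge $(a,b)$ of the rivalry graph says that $b$ takes over the influence on some dimension from $a$ when we pass from $m$ to $m'$.

\subsection{From a Common Matrix to Compatibility}

Let $m,m'$ be affine orientations realized by $(M,q)$ and $(M,q')$, with basic values $y(v)$ and $y'(v)$. Both are realizable \matousek{}-type USOs, so (C1) holds by Theorem~\ref{thm:wg}.

\begin{lemma}\label{lem:c2}
The orientations $m,m'$ fulfill (C2).
\end{lemma}
\begin{proof}
We may assume $a\neq c$. As $a\preceq c$, the numbers $y_c(v)$ and $y_c(v\xor a)$ have opposite signs at every vertex $v$. By~\eqref{eq:one}, the number $\mu_{ca}$ belonging to $v$ therefore has the sign of $y_a(v)y_c(v)$. As $a\preceq'c$, it also has the sign of $y'_a(v)y'_c(v)$.
\end{proof}

To prove (C3), we measure how much each basic value shrinks, over the whole cube, when $q$ is replaced by $q'$. Let
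$$\Phi_a:=\prod_{v\in\{0,1\}^n}\frac{|y_a(v)|}{|y'_a(v)|}.$$

\begin{lemma}\label{lem:c3}
If $(a,b)$ is an edge of the rivalry graph, then $\Phi_a>\Phi_b$. In particular, $m,m'$ fulfill (C3).
\end{lemma}
\begin{proof}
Let $a\preceq c$ and $b\preceq'c$. Since $a$ and $b$ are incomparable in both orders, we have $c\notin\{a,b\}$. Since the ancestors of $c$ in a branching form a chain, we also have $b\not\preceq c$ and $a\not\preceq'c$.

Fix a vertex $v$ and abbreviate $y_c:=y_c(v)$, $y_c^a:=y_c(v\xor a)$, $y_c^{ab}:=y_c(v\xor a\xor b)$, and so on. The numbers
$$d:=\sqrt{1-\mu_{ab}\mu_{ba}}>0,\qquad\gamma_a:=\frac{\mu_{ab}}{1+d},\qquad\gamma_b:=\frac{\mu_{ba}}{1+d}$$
do not depend on $q$, and $\gamma_a\gamma_b=(1-d)/(1+d)$ has absolute value less than $1$. Define
\begin{align*}
\xi_a&:=dy_a+y_a^b=(1+d)y_a-\mu_{ab}y_b,\\
\xi_b&:=dy_b+y_b^a=(1+d)y_b-\mu_{ba}y_a.
\end{align*}
Using $\mu_{ab}\mu_{ba}=(1-d)(1+d)$, we get
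\begin{equation}\label{eq:xi}
dy_a-y_a^b=\gamma_a\xi_b,\qquad dy_b-y_b^a=\gamma_b\xi_a.
\end{equation}
Primed symbols will denote the same quantities for $q'$.

We first use the dimension $c$ to compare $\xi_a$ with $\xi_b$. Consider
$$T_a:=dy_c-y_c^a+y_c^b-dy_c^{ab},\qquad T_b:=dy_c+y_c^a-y_c^b-dy_c^{ab}.$$
By~\eqref{eq:one} and~\eqref{eq:two}, $dT_a=\mu_{ca}(dy_a+y_a^b)-\mu_{cb}(dy_b-y_b^a)$. With~\eqref{eq:xi} and symmetry, this yields
$$dT_a=(\mu_{ca}-\gamma_b\mu_{cb})\,\xi_a,\qquad dT_b=(\mu_{cb}-\gamma_a\mu_{ca})\,\xi_b.$$
In $m$, the dimension $c$ is influenced by $a$ and not by $b$. Hence the four terms of $T_a$ have the same sign. The terms of $T_b$ have the same absolute values but mixed signs, so $|T_a|>|T_b|$. In the same way, $|T'_b|>|T'_a|$. Thus $|T_aT'_b|>|T'_aT_b|$. The factors in front of $\xi_a$ and $\xi_b$ do not depend on $q$, so they are non-zero and can be cancelled:
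\begin{equation}\label{eq:cross}
|\xi_a\xi'_b|>|\xi'_a\xi_b|.
\end{equation}

We now translate this back to the basic values. By~\eqref{eq:xi},
$$P_a:=4d\,y_ay_a^b=\xi_a^2-\gamma_a^2\xi_b^2,\qquad P_b:=4d\,y_by_b^a=\xi_b^2-\gamma_b^2\xi_a^2.$$
Together with~\eqref{eq:cross}, this gives
$$P_aP'_b-P'_aP_b=(1-\gamma_a^2\gamma_b^2)\big((\xi_a\xi'_b)^2-(\xi'_a\xi_b)^2\big)>0.$$
The numbers $P_a,P_b,P'_a,P'_b$ are positive, because neither of $a$ and $b$ influences the other in $m$ or in $m'$. Therefore
$$\frac{y_a(v)\,y_a(v\xor b)}{y'_a(v)\,y'_a(v\xor b)}>\frac{y_b(v)\,y_b(v\xor a)}{y'_b(v)\,y'_b(v\xor a)}>0.$$
Multiplying these inequalities over all vertices $v$ shows $\Phi_a^2>\Phi_b^2$.
\end{proof}

\subsection{From Compatibility to a Common Matrix}

Our matrix will contain both branchings at once. We will arrange that one scaling of the variables makes the edges of $F\setminus F'$ negligible, while another does so for the edges of $F'\setminus F$. The next lemma provides the exponents for this scaling. We call the edges of $F\cap F'$ \emph{common}.

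\begin{lemma}\label{lem:ranks}
If $m,m'$ are compatible, there are $\delta_1,\dots,\delta_n\in[n]$ such that
$$\delta_a=\delta_c\text{ for }(a,c)\in F\cap F',\quad\delta_a<\delta_c\text{ for }(a,c)\in F\setminus F',\quad\delta_a>\delta_c\text{ for }(a,c)\in F'\setminus F.$$
\end{lemma}
\begin{proof}
We begin with a consequence of (C2):
\begin{itemize}
\item[$(*)$] If $a\preceq c$ and $a\preceq'c$, then the paths from $a$ to $c$ in $F$ and in $F'$ coincide.
\end{itemize}
Indeed, $m_a\xor m_c$ depends exactly on the coordinates that lie on the $F$-path from $a$ to $c$, other than $a$. So the two paths have the same vertices. Applying this to each of these vertices in place of $c$ shows that they also appear in the same order.

Let $H$ be the directed multigraph consisting of the edges of $F$ and the reversed edges of $F'$. We will show that a closed walk in $H$ uses only common edges and their reversals. The lemma then follows by numbering the strong components of $H$ in topological order and letting $\delta_a$ be the number of the component of $a$.

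Call a cyclic sequence $a_1,c_1,\dots,a_k,c_k$ a \emph{zigzag} if $a_l\preceq c_l$ and $a_{l+1}\preceq'c_l$ for all $l$ modulo $k$. Repetitions are allowed. The zigzag is \emph{good} if the $2k$ corresponding paths in $F$ and $F'$ consist of common edges. Every closed walk in $H$ splits into the paths of a zigzag, so it suffices to prove that all zigzags are good. We use induction on $k$. The case $k=1$ is $(*)$.

Let $k\geq2$. By (C3), there is an $l$ such that $a:=a_l$ and $b:=a_{l+1}$ are comparable in one of the two orders. Let $c:=c_l$. If $b\preceq a$, then the $F$-path from $b$ to $c$ passes through $a$, and $(*)$ gives $b\preceq'a$. Likewise, $a\preceq'b$ implies $a\preceq b$. So $a\preceq b$ or $b\preceq'a$ holds in any case. These two cases are exchanged by swapping $F$ with $F'$ and reversing the zigzag, so we assume $a\preceq b$.

Since $a\preceq b\preceq c_{l+1}$, deleting $c_l$ and $a_{l+1}$ from the sequence leaves a shorter zigzag, which is good by induction. Hence the $F$-paths from $a$ to $b$ and from $b$ to $c_{l+1}$ consist of common edges. In particular $a\preceq'b\preceq'c$. By $(*)$, the $F$-path from $a$ to $c$ consists of common edges and contains the $F'$-path from $b$ to $c$. All other paths belong to the shorter zigzag, so the original zigzag is good.
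\end{proof}

It is convenient to build realizations in the following form. Let $D_v:=\diag((-1)^{v_1},\dots,(-1)^{v_n})$. A \emph{switching system} is a pair $(A,p)\in\mathbb{R}^{n\times n}\times\mathbb{R}^n$, to which we associate the equations
\begin{equation}\label{eq:system}
y=D_v(p+Ay),\qquad v\in\{0,1\}^n.
\end{equation}
The system is \emph{small} if the entrywise absolute value $|A|$ has spectral radius less than $1/2$. Then~\eqref{eq:system} has a unique solution $y(v)$ for every $v$. The system \emph{induces} $o$ if $y_c(v)$ is non-zero and has the sign $(-1)^{o_c(v)}$ for all $c$ and $v$. For a positive diagonal matrix $\Lambda$, the system $(\Lambda A\Lambda^{-1},\Lambda p)$ has the solutions $\Lambda y(v)$, and so it induces the same orientation.

The first part of the next lemma is the standard passage between LCPs and absolute value equations, see~\cite{mangasarian}. The polytope in the second part is a deformed cube in the spirit of Klee and Minty~\cite{klee}.

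\begin{lemma}\label{lem:system}
Let a small switching system $(A,p)$ induce $o$. Then $M:=(I-A)^{-1}(I+A)$ is a P-matrix, and $(M,(I-A)^{-1}p)$ realizes $o$. Furthermore, $o$ is an LP-USO.
\end{lemma}
\begin{proof}
The spectral radius of $AD_v$ is at most that of $|A|$, so $\det(I-AD_v)>0$ for all $v$. Column $c$ of $(I-A)^{-1}(I-AD_v)$ is column $c$ of $I$ if $v_c=0$, and column $c$ of $M$ if $v_c=1$. The determinants of these matrices are positive, and they are the principal minors of $M$. The equation $w-Mz=(I-A)^{-1}p$ is equivalent to $w-z=p+A(w+z)$. A candidate solution at $v$ has $w+z=y$ and $w-z=D_vy$, so this is~\eqref{eq:system}.

For the second claim, rescale the system by $\Lambda=\diag(\lambda)$, where $\lambda:=(I-2|A|^T)^{-1}\one$. This vector is positive and satisfies $|A|^T\lambda<\lambda/2$. We may thus assume that all column sums of $|A|$ are less than $1/2$. Consider
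$$Q:=\{x\in\mathbb{R}^n:\ \pm x_c\leq1+(A^Tx)_c\text{ for all }c\in[n]\}.$$
Every $x\in Q$ satisfies $\|x\|_\infty<2$ and hence $\one+A^Tx>\zero$. So $Q$ is bounded, and the two inequalities for the same $c$ are never both tight. Conversely, for each $v$ the equation $D_vx=\one+A^Tx$ has a unique solution. It also satisfies $\|x\|_\infty<2$, and therefore lies in $Q$. Hence $Q$ is a combinatorial cube with these solutions as its vertices.

Fix $v$, and let $\eta:=\one+A^Tx-D_vx$ be the slacks of the inequalities that are tight at $v$. As $p=(D_v-A)y(v)$, we have $p^Tx=y(v)^T(\one-\eta)$. Along the edge from $v$ to $v\xor c$, the slack $\eta_c$ grows and the others stay zero. So $p^Tx$ increases along this edge if $y_c(v)<0$, and decreases otherwise.
\end{proof}

\begin{lemma}\label{lem:construction}
Compatible orientations $m,m'$ are induced by small switching systems $(A,p)$ and $(A,p')$ with the same matrix $A$.

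Moreover, let $S$ be empty or the vertex set of a path starting at a root of $F$, and assume $m_s=m'_s$ for all $s\in S$. Then the systems can be chosen so that their solutions satisfy $y_s(v)=y'_s(v)=(-1)^{m_s(v)}$ for all $s\in S$ and all $v$.
\end{lemma}
\begin{proof}
Let $B_{ca}:=(-1)^{m_a(\zero)\xor m_c(\zero)}$ for $(a,c)\in F$, and let $e_c:=(-1)^{m_c(\zero)}$ for each root $c$ of $F$. All other entries of the matrix $B$ and of the vector $e$ are zero. For $(a,c)\in F$ we have $m_c(v)=v_c\xor m_a(v)\xor m_a(\zero)\xor m_c(\zero)$, so the vector $\hat y$ with $\hat y_c:=(-1)^{m_c(v)}$ satisfies $\hat y=D_v(e+B\hat y)$. Define $B'$ and $e'$ from $m'$ in the same way. By (C2), $B$ and $B'$ agree on the common edges.

Take $\delta$ from Lemma~\ref{lem:ranks}, and let $\varepsilon:=4^{-n-1}$ and $\Lambda:=\diag(\varepsilon^{\delta_1},\dots,\varepsilon^{\delta_n})$. We set
$$A_{ca}:=\begin{cases}\varepsilon^{\delta_c-\delta_a}B_{ca}&\text{if }(a,c)\in F,\\ B'_{ca}&\text{otherwise,}\end{cases}\qquad p:=\Lambda e,\qquad p':=e'.$$
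By the choice of $\delta$,
$$\Lambda^{-1}A\Lambda=B+E\qquad\text{and}\qquad A=B'+E',$$
where each row of $E$ and of $E'$ has at most one non-zero entry, of absolute value at most $\varepsilon$.

Let $x_c:=4^j$ if $c$ has $j$ proper ancestors in $F'$. Then $(|A|x)_c\leq x_c/4+\varepsilon4^{n-1}\leq\frac5{16}x_c$ for all $c$. So $|A|$ has spectral radius at most $5/16$, and both systems are small.

The system $(A,p)$ is a rescaling of $(B+E,e)$. The solution $\tilde y$ of the latter at $v$ satisfies
$$\tilde y-\hat y=(I-D_vB)^{-1}D_vE\tilde y.$$
The matrix $D_vB$ is nilpotent and has $\infty$-norm at most $1$, so $\|(I-D_vB)^{-1}\|_\infty\leq n$. Hence $\|\tilde y-\hat y\|_\infty\leq n\varepsilon(1+\|\tilde y-\hat y\|_\infty)$. As $n\varepsilon\leq1/16$, we get $\|\tilde y-\hat y\|_\infty<1$, and $(A,p)$ induces $m$. The same argument shows that $(A,p')=(B'+E',e')$ induces $m'$.

For the last claim, note that the path on $S$ also starts at a root of $F'$ and consists of common edges. So $\delta$ is constant on $S$, and we may subtract this constant from all $\delta_c$ before the construction. In both systems, the equations with index in $S$ are then those of $(B,e)$. They involve only the variables in $S$, and determine them to be $\hat y_s$.
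\end{proof}

Lemmas~\ref{lem:c2}, \ref{lem:c3}, \ref{lem:system} and~\ref{lem:construction} combine to the following characterization.

\begin{theorem}\label{thm:common}
Two affine orientations of the $n$-cube have a common P-matrix if and only if they are compatible.
\end{theorem}

\section{Compatible Pieces Yield Realizable USOs}

We now consider a cube with dimensions $[n]\cup\{r\}$. We write its vertices as $(v,t)$, where $v\in\{0,1\}^n$ and $t$ is the coordinate in dimension $r$.

\begin{definition}\label{def:twopiece}
A USO $u$ of this cube is a \emph{two-piece \matousek{} USO} if the maps $v\mapsto u(v,0)$ and $v\mapsto u(v,1)$ are affine over $GF(2)$ in all $n+1$ coordinates. In particular,
$$u_r(v,t)=v(S)\xor t\xor u_r(\zero,0)$$
for some $S\subseteq[n]$. The \emph{pieces} of $u$ are the affine orientations $m,m'$ of the $n$-cube given by
$$m_c(v):=u_c(v,0)\xor v(S\setminus\{c\}),\qquad m'_c(v):=u_c(v,1)\xor v(S\setminus\{c\}).$$
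\end{definition}

If all $r$-edges point the same way, then $S=\emptyset$ and the pieces are the two $r$-facets. In general, they arise from these facets by reversing, for each $s\in S$, all edges inside the upper $s$-facet. Weber and \gartner{} use the same facet flips to move $q$ along the moment curve~\cite[Section~4.2]{wg}. Here they correspond to dividing all variables by the basic variable of dimension $r$.

\subsection{Splitting and Gluing Realizations}

\begin{lemma}\label{lem:split}
The pieces of a realizable two-piece \matousek{} USO have a common P-matrix.
\end{lemma}
\begin{proof}
Write the equations of a P-LCP instance realizing $u$ as
$$w=q+Mz+g\,z_r,\qquad w_r=q_r+h^Tz+\theta z_r,$$
where $w,z,q,g,h\in\mathbb{R}^n$ and $M$ is an $n\times n$ P-matrix. We have $q_r=y_r(\zero,0)\neq0$. Subtracting $q/q_r$ times the second equation from the first gives
\begin{equation}\label{eq:split}
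w-Nz=\frac{w_r}{q_r}\,q+z_r\,\tilde g,\qquad\text{where }N:=M-\frac{qh^T}{q_r}\text{ and }\tilde g:=g-\frac{\theta q}{q_r}.
\end{equation}
Let $V:=\{c:v_c=1\}$. By the determinant formula for rank-one updates,
$$\det N_{VV}=\det M_{VV}\cdot\frac{q_r-h_V^TM_{VV}^{-1}q_V}{q_r}=\det M_{VV}\cdot\frac{y_r(v,0)}{y_r(\zero,0)}.$$
This number has the sign $(-1)^{v(S)}$. Let $J$ be the diagonal matrix with entries $-1$ on $S$ and $1$ elsewhere. Then $NJ$ is a P-matrix.

Consider the candidate solution at $(v,t)$, and let $\lambda:=y_r(v,t)/y_r(\zero,t)$, which also has the sign $(-1)^{v(S)}$. By~\eqref{eq:split}, $(w/\lambda,Jz/\lambda)$ is the candidate solution at $v$ of the instance $(NJ,q)$ if $t=0$, and of the instance $(NJ,y_r(\zero,1)\tilde g)$ if $t=1$. Its basic variable in dimension $c$ is $y_c(v,t)/\lambda$, negated if $c\in S$ and $v_c=1$. So its sign is $(-1)^{u_c(v,t)\xor v(S\setminus\{c\})}$, and the two instances realize $m$ and $m'$.
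\end{proof}

\begin{lemma}\label{lem:glue}
A two-piece \matousek{} USO with compatible pieces is induced by a small switching system.
\end{lemma}
\begin{proof}
We first locate $S$ in the branching $F$ of $m$. Each $s\in S$ influences $r$ at every vertex of the USO $u$, so $r$ never influences $s$. Hence $m_s=m'_s$.

A dimension $s\in S$ influences $c\neq s$ in $m$ exactly if it does not do so in the lower $r$-facet of $u$. A dimension $a\notin S$ has the same influence in both. Suppose that two elements of $S$ are incomparable under $\preceq$, or that $a\preceq s$ for some $a\notin S$ and $s\in S$. In either case the two dimensions would influence each other in $u$, which is impossible. So $S$ is the vertex set of a path $s_1,\dots,s_k$ in $F$ that starts at a root $s_1$, where $k=0$ is allowed. Up to additive constants, we thus have
$$m_{s_j}(v)=v_{s_1}\xor\dots\xor v_{s_j}\qquad\text{and}\qquad u_{s_j}(v,t)=v_{s_j}\xor\dots\xor v_{s_k}.$$

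Apply Lemma~\ref{lem:construction} with this set $S$. Denote the solutions of $(A,p)$ and $(A,p')$ by $y^{(0)}(v)$ and $y^{(1)}(v)$. Let $\chi:=(-1)^{v(S)}$ and define
$$Y_c(v,t):=\begin{cases}(-1)^{u_c(v,t)}&\text{if }c\in S\cup\{r\},\\ \chi\,y^{(t)}_c(v)&\text{if }c\in[n]\setminus S.\end{cases}$$
Every $Y_c(v,t)$ has the sign $(-1)^{u_c(v,t)}$. It remains to show that $Y$ solves a small switching system.

Let $Y_{s_{k+1}}$ stand for the constant $1$. Below, each $\pm$ is a sign that does not depend on $(v,t)$. The equations for $S\cup\{r\}$ are
$$Y_{s_j}=\pm(-1)^{v_{s_j}}Y_{s_{j+1}}\quad(j\in[k]),\qquad Y_r=\pm(-1)^tY_{s_1}.$$
For $c\in[n]\setminus S$, multiplying~\eqref{eq:system} by $\chi$ gives
$$Y_c=(-1)^{v_c}\Bigg(\frac{p_c+p'_c}2\,\chi+\frac{p_c-p'_c}2\,(-1)^t\chi+\sum_{j=1}^kA_{cs_j}\,\chi\,y^{(t)}_{s_j}+\sum_{a\in[n]\setminus S}A_{ca}Y_a\Bigg).$$
Here $\chi=\pm Y_{s_1}$ and $(-1)^t\chi=\pm Y_r$. By the last part of Lemma~\ref{lem:construction}, we also have $\chi\,y^{(t)}_{s_j}=\pm Y_{s_{j+1}}$. All equations therefore have the form~\eqref{eq:system}. The matrix of the resulting system is block triangular. Its diagonal block for $S\cup\{r\}$ is strictly triangular, and the other diagonal block is a principal submatrix of $A$. So the system is small.
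\end{proof}

We have arrived at our main result.

\begin{theorem}\label{thm:main}
For a two-piece \matousek{} USO $u$, the following are equivalent.
\begin{enumerate}
\item[(i)] $u$ is realizable.
\item[(ii)] The pieces of $u$ are compatible.
\item[(iii)] $u$ is an LP-USO.
\end{enumerate}
Given the two affine maps describing $u$, one can decide in polynomial time whether this is the case and, if so, compute a P-LCP instance and a linear program that yield $u$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:split} and Theorem~\ref{thm:common}, (i) implies (ii). By Lemmas~\ref{lem:glue} and~\ref{lem:system}, (ii) implies (i) and (iii). Since LP-USOs are realizable, (iii) implies (i).

Conditions (C1)--(C3) can be checked directly on the coefficients of the affine maps. The switching system of Lemma~\ref{lem:glue} has rational entries with $O(n^2)$ bits, and Lemma~\ref{lem:system} converts it by solving linear systems.
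\end{proof}

To recover Theorem~\ref{thm:wg}, let $u$ be a \matousek{}-type USO and choose as $r$ a dimension that no other dimension influences. Then $S=\emptyset$, and the pieces have the same dimension influence graph. Given (C1), the rivalry graph has no edges, and (C2) says that $r$ influences either all or none of the dimensions in each tree of $F$. This says exactly that $u$ has a branching.

\begin{remark}
There are $2^{n+1}(n+2)^n=n^{(1+o(1))n}$ realizable \matousek{}-type USOs of dimension $n+1$~\cite{ww}, but at least $(n!)^2=n^{(2-o(1))n}$ realizable two-piece ones. To see this, let $S=\emptyset$, let $F$ be any of the $n!$ branchings whose edges $(a,c)$ all satisfy $a<c$, and let $F'$ be any of the $n!$ branchings whose edges all satisfy $a>c$. Then (C2) is trivial, and every edge $(a,b)$ of the rivalry graph has $a<b$.
\end{remark}

\subsection{Forbidden Faces}

In the affine case, non-realizability is always witnessed by a $3$-dimensional face that fails the Holt-Klee condition~\cite{wg}. With two pieces, condition (C3) cannot be replaced by any condition on faces of bounded dimension.

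\begin{corollary}\label{cor:minimal}
For every $k\geq2$, there is a non-realizable two-piece \matousek{} USO of dimension $2k+1$ that satisfies the Holt-Klee condition and whose proper faces are all realizable.
\end{corollary}
\begin{proof}
Take the dimensions $r,a_1,\dots,a_k,c_1,\dots,c_k$, with indices modulo $k$, and let
$$u_r(v,t):=t,\qquad u_{a_l}(v,t):=v_{a_l},\qquad u_{c_l}(v,t):=v_{c_l}\xor v_{a_{l+t}}.$$
This is a USO: in any face, being a sink first determines the free coordinates among $r$ and the $a_l$, and then those among the $c_l$. We have $S=\emptyset$. The branching $F$ consists of the edges $(a_l,c_l)$, and $F'$ consists of the edges $(a_{l+1},c_l)$. So (C1) and (C2) hold, but the rivalry graph is the cycle $a_1,\dots,a_k$ together with isolated vertices. Thus $u$ is not realizable.

The $r$-facets are realizable by Theorem~\ref{thm:wg}. Fixing any other coordinate preserves (C1) and (C2) and destroys the cycle, so the other facets are realizable by Theorem~\ref{thm:main}. Hence all proper faces are realizable, and it remains to find $2k+1$ internally disjoint paths in the whole cube.

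The sink is the zero vector. The source has the coordinates $1$ in $r$ and in the $a_l$, and $0$ in the $c_l$. The two are antipodal in a $(k+1)$-dimensional face whose edges all point towards the sink, and this face contains $k+1$ internally disjoint paths. For each $l$ we get one more path by setting $v_{c_l}$ to $1$, then setting $t$ and all $v_{a_j}$ to $0$, and finally resetting $v_{c_l}$.
\end{proof}

\section{Stronger Statements for a Single Piece}

We now improve the two directions of Theorem~\ref{thm:wg} for the \matousek{}-type USOs themselves.

\subsection{Symmetric Realizations}

Recall that a D-cube is a USO realized by an instance with a symmetric positive definite matrix. Let $m$ have the branching $F$. Define the matrix $L$ by $L_{cc}:=1$, by $L_{ca}:=2$ if $a$ is a proper ancestor of $c$, and by $L_{ca}:=0$ otherwise. If $F$ is a path, $L$ and $LL^T$ are the matrices with which Murty~\cite{murty} and Fathi~\cite{fathi} proved exponential lower bounds for pivoting methods. We show that Fathi's construction extends to all branchings.

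\begin{theorem}\label{thm:symmetric}
Every realizable $n$-dimensional \matousek{}-type USO $m$ is a D-cube. With $\Sigma:=D_{m(\zero)}$, it is realized by $(\Sigma LL^T\Sigma,\Sigma\one)$. This matrix has determinant $1$ and integer entries of absolute value at most $4n-3$.
\end{theorem}
\begin{proof}
In a topological order of $F$, the matrix $L$ is triangular with unit diagonal, and its rows have squared length at most $4n-3$. This gives positive definiteness, the determinant, and the bound on the entries. Passing from $(M,q)$ to $(\Sigma M\Sigma,\Sigma q)$ multiplies all candidate solutions by $\Sigma$, so we may assume $m(\zero)=\zero$.

We show by induction on $n$ that $(LL^T,\one)$ realizes $m$. The case $n=1$ is clear. If $F$ has several trees, the instance splits into one independent instance for each tree. So let $F$ be a single tree with root $1$, and let a bar denote the removal of dimension $1$ from $L$ and from vectors. Then
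$$L=\begin{pmatrix}1&\zero^T\\2\cdot\one&\bar L\end{pmatrix},\qquad LL^T=\begin{pmatrix}1&2\cdot\one^T\\2\cdot\one&\bar L\bar L^T+4\cdot\one\one^T\end{pmatrix},$$
and the equations $w-LL^Tz=\one$ read
$$w_1=1+z_1+2\cdot\one^T\bar z,\qquad\bar w-\bar L\bar L^T\bar z=\tau\one,\qquad\text{where }\tau:=2w_1-1.$$
In the candidate solution at $v$, the pair $(\bar w,\bar z)$ is therefore $\tau$ times the candidate solution of $(\bar L\bar L^T,\one)$ at $\bar v$. With $V:=\{c\neq1:v_c=1\}$, this gives $\one^T\bar z=-\tau\pi$, where $\pi:=\one^T((\bar L\bar L^T)_{VV})^{-1}\one\geq0$.

If $v_1=0$, then $z_1=0$ and $\tau=1-4\tau\pi$. So $\tau>0$ and $w_1=(1+\tau)/2>0$. If $v_1=1$, then $w_1=0$. So $\tau=-1$ and $z_1=-1-2\pi<0$. In both cases, $y_1(v)$ and $\tau$ have the sign $(-1)^{v_1}$. By induction, $y_c(v)$ has the sign $(-1)^{v(S_c)}$ for all $c$.
\end{proof}

\subsection{Partial and Approximate Realizations}

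Finally, we show that a P-cube cannot imitate a \matousek{}-type USO on any set of dimensions, even with errors, unless a realizable \matousek{}-type USO does so exactly. The tool is a local form of the two forbidden faces of~\cite{wg}, whose non-realizability goes back to~\cite{stickney}. It involves only four vertices.

\begin{lemma}\label{lem:radon}
Let $o$ be a P-cube. Consider a $2$-face spanned by $a$ and $b$, and let $c\notin\{a,b\}$.
\begin{enumerate}
\item[(i)] If neither of $a$ and $b$ influences the other on this face, then $o_c(v)\xor v_a\xor v_b$ is not constant on it.
\item[(ii)] If $a$ influences $b$ on this face, then $o_c(v)\xor v_b$ is not constant on it.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a vertex of the face and use the abbreviations from the proof of Lemma~\ref{lem:c3}. Let $g:=\mu_{ab}y_b/y_a$ and $h:=\mu_{ba}y_a/y_b$. Then $gh<1$, and~\eqref{eq:one} gives $y_a^b=(1-g)y_a$ and $y_b^a=(1-h)y_b$. Inserting this into~\eqref{eq:two} and using~\eqref{eq:one} again yields
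$$(1-gh)\,y_c^{ab}+(1-g)(1-h)\,y_c=(1-g)\,y_c^a+(1-h)\,y_c^b.$$
In case (i) we have $g,h<1$. In case (ii) we have $h>1$, and thus $g<1$. In both cases, the excluded sign pattern would give the two sides of this equation opposite signs.
\end{proof}

\begin{theorem}\label{thm:robust}
Let $m$ be a \matousek{}-type USO and $o$ a P-cube of the same dimension. Let $K$ be the set of dimensions $c$ such that $o$ and $m$ differ in less than one twelfth of the $c$-edges. Then there is a realizable \matousek{}-type USO $\tilde m$ with $\tilde m_c=m_c$ for all $c\in K$. It can be chosen to differ from $m$ in at most six times as many edges as $o$ does.
\end{theorem}
\begin{proof}
Take at most three dimensions of $K$. The outmaps $o$ and $m$ differ in one of them at less than a quarter of the vertices. For any $a\neq b$, there is thus a $2$-face spanned by $a$ and $b$ on which the outmaps agree in the chosen dimensions. Let $K_a:=\{c\in K:a\in S_c\}$. We prove two properties of these sets.

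First, if $b\in K$ and $a\in S_b$, then $K_b\subseteq K_a$. Otherwise there is a $c\in K_b\setminus K_a$, and $a,b,c$ are distinct. A face spanned by $a$ and $b$ on which $o_b=m_b$ and $o_c=m_c$ then contradicts Lemma~\ref{lem:radon}(ii).

Second, any two sets $K_a,K_b$ are nested or disjoint. Otherwise pick $c\in K_a\cap K_b$, $c'\in K_a\setminus K_b$ and $c''\in K_b\setminus K_a$. Consider a face spanned by $a$ and $b$ on which $o$ and $m$ agree in these three dimensions. On this face of $o$, one of $a$ and $b$ influences the other. This is immediate if $c\in\{a,b\}$, and follows from Lemma~\ref{lem:radon}(i) if not. By symmetry, assume that $a$ influences $b$. As $a$ does not influence $c''$ there, we have $c''\notin\{a,b\}$. Now $c''$ contradicts Lemma~\ref{lem:radon}(ii).

Fix a linear order of the dimensions in which the elements of $K$ come last. Let $a\sqsubset b$ if $K_a\supsetneq K_b\neq\emptyset$, or if $K_a=K_b\neq\emptyset$ and $a$ comes before $b$. This is a strict partial order. By the second property, the predecessors of any element form a chain, so $\sqsubset$ is the ancestor relation of a branching $F$.

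We claim that the predecessors of $c\in K$ are exactly the elements of $S_c\setminus\{c\}$. If $a\sqsubset c$, then $c\in K_c\subseteq K_a$, and so $a\in S_c$. Conversely, let $a\in S_c\setminus\{c\}$. Then $K_c\subseteq K_a$ by the first property. If $a\notin K$, then $a$ comes before $c$. If $a\in K$, then $a\in K_a\setminus K_c$, because $a$ and $c$ do not influence each other in $m$. Either way, $a\sqsubset c$.

Let $\tilde m$ be a \matousek{}-type USO with the branching $F$. It is realizable for any choice of $\tilde m(\zero)$. For $c\in K$ we choose $\tilde m_c(\zero):=m_c(\zero)$, so that $\tilde m_c=m_c$. For $c\notin K$ we choose $\tilde m_c(\zero)$ so that $\tilde m$ and $m$ differ in at most half of the $c$-edges. Since $o$ and $m$ differ in at least one twelfth of these edges, the bound follows.
\end{proof}

\section{Conclusion}

We have determined when two \matousek{}-type USOs have a common P-matrix, and have derived from this a characterization of the realizable two-piece \matousek{} USOs, together with explicit linear programs for them. We have also seen that the realizable \matousek{}-type USOs are D-cubes, and that the distance of a \matousek{}-type USO to the P-cubes is within a factor of six of its distance to the realizable \matousek{}-type USOs.

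Our results do not settle when three or more \matousek{}-type USOs have a common P-matrix. A scaling as in Lemma~\ref{lem:construction} can be sought for any number of branchings, but we can prove that it must exist only for two. We also do not know which two-piece \matousek{} USOs are D-cubes, or what the best constants in Theorem~\ref{thm:robust} are.

\end{document}
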